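# The Step-Size Threshold of SVRG for Smooth Convex Finite Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the step sizes $\gamma$ for which the stochastic variance-reduced gradient method (SVRG) converges on sums of $n$ convex $L$-smooth functions with a convex regularizer. Let the snapshot be the average iterate, a uniformly random iterate, or the end of an epoch of geometric length. Then SVRG converges in expectation for every strongly convex problem and every epoch length if and only if $\gamma\le 1/L$. The earlier guarantees known to us require $\gamma<1/(2L)$ or less. For $\gamma<1/L$, strong convexity $\mu$ and any epoch length $m$, accuracy $\varepsilon$ is reached in $\big(\frac1{\gamma\mu m}+\frac1{1-\gamma L}\big)\log\frac1\varepsilon$ epochs. We also treat the usual implementation, which keeps the last of $m=n$ iterates. It needs $O((n+\frac L\mu\log n)\log\frac1\varepsilon)$ gradients, and a cooldown over any fixed fraction of each epoch removes the factor $\log n$.

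## 1 Introduction

SVRG (Johnson and Zhang, 2013) is a standard method for empirical risk minimization, but its classical analysis does not cover the way it is run. That analysis requires a step size below $1/(4L)$, epochs longer than $16$ times the condition number, and a random or averaged snapshot. Implementations use epochs of about $n$ steps, keep the last iterate, and take steps as large as $1/L$ (Babanezhad et al., 2015; Sebbouh et al., 2019). Later work narrowed this gap, mostly by changing the algorithm. To our knowledge, the largest step size for which SVRG always converges has remained unknown.

The usual proofs control the gradient noise by comparing both the iterate and the snapshot with the minimizer. This loses a constant in the step size, and it overestimates the noise when an epoch moves only a short distance. We compare the iterate with the snapshot directly, and measure distances to a point chosen so that the noise term cancels. Two counterexamples show that the resulting range of step sizes cannot be enlarged.

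**Summary and contributions.** We prove that one epoch is at least as good as a mixture of a proximal gradient step, with weight $\gamma L$, and an exact proximal point step, with weight $1-\gamma L$ (Theorem 3.1). This gives linear convergence for all $\gamma\le1/L$ and all epoch lengths (Corollary 3.2). For every $\gamma>1/L$ we construct problems on which SVRG diverges (Theorems 4.1 and 4.2), so the threshold is exactly $1/L$ (Corollary 4.3). For last-iterate snapshots we analyze every nonincreasing schedule and every epoch length (Theorem 5.1). With that snapshot and a constant step size, we locate the threshold only up to a factor $O(\log m)$.

**Setup.** We consider
$$\min_{x\in\mathbb R^d}F(x):=f(x)+h(x),\qquad f:=\frac1n\sum_{i=1}^nf_i .$$

**Assumption 1.1.** Each $f_i$ is convex with an $L$-Lipschitz gradient. The function $h$ is proper, closed and convex. The objective has a minimizer $x_*$, and $F_*:=F(x_*)$.

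This assumption holds throughout. Let $D_f(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. Applying Nesterov (2004, Theorem 2.1.5) to each $f_i$ and averaging gives
$$\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f_i(y)\|^2\le2L\,D_f(x,y)\qquad\text{for all }x,y. \tag{1}$$

**SVRG.** An epoch starts at a snapshot $x_0=w\in\operatorname{dom}h$. It draws independent uniform indices $i_t$ and sets
$$\delta_t:=\nabla f_{i_t}(x_t)-\nabla f_{i_t}(w),\qquad x_{t+1}:=\operatorname{prox}_{\gamma h}\big(x_t-\gamma(\delta_t+\nabla f(w))\big). \tag{2}$$

**Snapshot rules.** For an epoch length $m\ge1$, the next snapshot $w^+$ is given by one of four rules:

- **(A)** the average $\frac1m\sum_{t=1}^mx_t$;
- **(R)** the iterate $x_\tau$, with $\tau$ uniform on $\{1,\dots,m\}$;
- **(G)** the iterate $x_\tau$, with $\tau$ geometric on $\{1,2,\dots\}$ of mean $m$;
- **(L)** the last iterate $x_\tau$, with $\tau=m$.

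The time $\tau$ is independent of the indices. Rule (A) is Prox-SVRG (Xiao and Zhang, 2014). Rule (L) is Option I of Johnson and Zhang (2013), and rule (R) is their Option II up to a shift of the index. Rule (G) refreshes the snapshot after each step with probability $1/m$. Successive snapshots are denoted $w_0,w_1,\dots$

**Notations.** We write $\theta:=\gamma L$. When $f$ is $\mu$-strongly convex, $\kappa:=L/\mu$. Reaching accuracy $\varepsilon$ means $\mathbb EF(w_k)-F_*\le\varepsilon(F(w_0)-F_*)$, and numbers of epochs are rounded up. We use the optimal values of the proximal point and proximal gradient subproblems,
$$P_\lambda(w):=\min_z\Big\{F(z)+\frac{\|z-w\|^2}{2\lambda}\Big\},$$
$$Q(w):=\min_z\Big\{f(w)+\langle\nabla f(w),z-w\rangle+\frac L2\|z-w\|^2+h(z)\Big\}.$$
Both are at most $F(w)$, and we set $P_\infty:=F_*$.

## 2 Related Work

**Step sizes.** Johnson and Zhang (2013) prove the per-epoch contraction factor
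$$\frac1{\gamma\mu m(1-2\theta)}+\frac{2\theta}{1-2\theta}, \tag{3}$$
which is below one only if $\theta<1/4$ and $m>16\kappa$. The proximal bound of Xiao and Zhang (2014) needs $\theta<1/8$. Kovalev et al. (2020) analyze a loopless variant at $\theta=1/6$. The widest ranges we know stop at $\theta<1/2$ (Condat and Richtárik, 2022; see also Lei et al., 2026). Morin and Giselsson (2019) obtain that same range for SAG and SAGA.

**Epoch length.** The condition $m\gtrsim\kappa$ has been removed by randomizing the snapshot times (Hofmann et al., 2015; Lei and Jordan, 2017; Kovalev et al., 2020; Kulunchakov and Mairal, 2020), or by not restarting the inner loop at the snapshot (Sebbouh et al., 2019). Our bounds for (A) and (R) need neither change.

**Last iterate.** For rule (L), Tan et al. (2016) obtain the complexity $O((n+\kappa^2)\log\frac1\varepsilon)$ with a step size of order $\mu/L^2$. Nonconvex analyses allow steps of order $1/(Ln^{2/3})$ (Reddi et al., 2016). When $h=0$ and $m\gtrsim\kappa\log\kappa$, a contraction at step sizes of order $1/(L\log m)$ can also be deduced from the last-iterate SGD bounds of Attia et al. (2025) and Garrigos et al. (2025). Theorem 5.1 covers every $m$, so no parameter depends on $\mu$. It also allows a regularizer, merely convex objectives, and schedules that remove the logarithm.

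**Techniques.** Bounding the variance by $D_f(w,x_t)$ is due to Allen-Zhu (2017), whose algorithm cancels this term by pulling the iterates towards the snapshot. We cancel it within the analysis. The last-iterate proof uses the suffix averages of Shamir and Zhang (2013), in a weighted form as in Defazio et al. (2023). Schaipp et al. (2025) showed that a cooldown removes the logarithm from such bounds for Lipschitz losses. Theorem 4.1 uses the discrete features of Slock (1993), whose second moments decouple across coordinates; Colomban et al. (2026) use this property to compute the exact risk of SGD.

## 3 Progress of One Epoch

The following inequality needs no strong convexity and no condition on $m$. All proofs are in Appendix A.

**Theorem 3.1.** Let $0<\gamma\le1/L$ and $\lambda:=\gamma m/(1-\theta)\in(0,\infty]$. Under rule (A), (R) or (G),
$$\mathbb EF(w^+)\le\theta\,Q(w)+(1-\theta)\,P_\lambda(w). \tag{4}$$

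The proof tracks the distance to $\theta w+(1-\theta)z$, where $z$ is an arbitrary point. The weight $\theta$ on the snapshot produces a gain $\theta D_f(w,x_t)$ at each step. By (1), this gain covers the noise term $\frac\gamma2\mathbb E\|\delta_t\|^2$. The combination is convex exactly when $\gamma\le1/L$.

**Corollary 3.2 (Rates).** Consider rule (A), (R) or (G) with any $m\ge1$.

1. If $f$ is $\mu$-strongly convex and $0<\gamma\le1/L$, then $\mathbb EF(w_k)-F_*\le\rho^k(F(w_0)-F_*)$, where
$$\rho:=\gamma(L-\mu)+\frac{(1-\theta)^2}{1-\theta+\gamma\mu m}<1. \tag{5}$$
2. Without strong convexity, if $0<\gamma<1/L$, then for $k\ge1$,
$$\mathbb EF(w_k)-F_*\le\frac{2\|w_0-x_*\|^2}{\gamma mk}+\frac{4(F(w_0)-F_*)}{(1-\theta)k}.$$

Since $\rho\le\theta+1/(\gamma\mu m)$, the factor (5) improves on (3) wherever (3) applies. For $\theta<1$ it satisfies
$$\frac1{1-\rho}\le\frac1{\gamma\mu m}+\frac1{1-\gamma L}. \tag{6}$$
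The right side is smallest at $\theta=\sqrt\kappa/(\sqrt\kappa+\sqrt m)$, where it equals $(1+\sqrt{\kappa/m})^2$.

The choice $\gamma=1/(2L)$ and $m=n$ does not use $\mu$. It reaches accuracy $\varepsilon$ in $2(1+\kappa/n)\log\frac1\varepsilon$ epochs, each costing at most $3n$ gradients in expectation.

## 4 Step-Size Threshold

### 4.1 One-Hot Features

Let $d\ge2$ divide $n$. Take $h=0$ and $f_i(x)=\frac L2\langle e_{j(i)},x\rangle^2$, where each basis vector $e_j$ is used $n/d$ times. Then $F(x)=\frac\mu2\|x\|^2$ with $\mu=L/d$, and the expected objective can be computed exactly.

**Theorem 4.1.** On this problem, let $0<\theta<2$ and use rule (R), (G) or (L). Then $\mathbb EF(w_k)=\rho_m^kF(w_0)$, where $\rho_m$ does not depend on $n$ and satisfies
$$\rho_m\ge1-2\gamma\mu m,\qquad\lim_{m\to\infty}\rho_m=\frac{\gamma(L-\mu)}{2-\gamma L}.$$

For $\theta>1$, the limit exceeds one as soon as $1/d<2-2/\theta$. SVRG then diverges in expectation on a least-squares problem, including with $m=n$ for large $n$.

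The example also shows that the rate (5) is accurate. For $\theta\le1/2$ and any $m$, (6) gives $1-\rho\ge\frac13\min\{1,\gamma\mu m\}$, while $1-\rho_m\le2\min\{1,\gamma\mu m\}$. At $\theta=1$, both $\rho$ and $\lim_m\rho_m$ equal $1-1/\kappa$. So the step size $1/L$ always converges, but a very long epoch may then achieve no more than the guarantee of one gradient step.

### 4.2 Averaged Snapshots

The growth in Theorem 4.1 comes from zero-mean fluctuations, which averaging suppresses. For rule (A) we need a problem in which the noise shifts the mean of the iterates.

Our example has a vector variable $u$ and two scalar variables $y_1,y_2$. When the snapshot has $y_2>y_1$, the noise pushes the coordinates of $u$ upwards. A convex penalty converts this into a steady positive value of $y_1$, which survives averaging. In the next epoch, $y_1$ and $y_2$ exchange roles.

**Theorem 4.2.** Let $\gamma>1/L$. There is $\varrho>1$, depending only on $\gamma L$, with the following property. For every $\eta\in(0,1)$ and every large enough $m$, there is a problem satisfying Assumption 1.1, with $h=0$, $f$ strongly convex and $F_*=0<F(w_0)$, on which rules (A) and (R) satisfy
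$$\mathbb P\Big(F(w_k)\ge\tfrac1{16}\varrho^{2k}F(w_0)\Big)\ge(1-\eta)^k\qquad\text{for all }k\ge0.$$

Taking $(1-\eta)\varrho^2>1$ gives $\mathbb EF(w_k)\to\infty$. Since $\eta$ is arbitrary, the growth also occurs with high probability over any prescribed number of epochs.

### 4.3 The Exact Threshold

**Corollary 4.3.** Fix $L,\gamma>0$ and one of the rules (A), (R), (G). The following are equivalent:

1. $\mathbb EF(w_k)\to F_*$ for every epoch length, every problem satisfying Assumption 1.1 with $f$ strongly convex, and every $w_0\in\operatorname{dom}h$.
2. $\gamma\le1/L$.

Sufficiency is Corollary 3.2, and necessity follows from Theorems 4.1 and 4.2. For $\gamma\ge2/L$, Theorem 4.1 is applied with the smaller smoothness constant $3/(2\gamma)$.

## 5 Last Iterate and Cooldown

We now consider rule (L) and let the step size vary within the epoch. Let $\gamma_1\ge\dots\ge\gamma_m>0$, where $\gamma_t$ is the step used in (2) to compute $x_t$. Define
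$$\Gamma_k:=\sum_{t=k}^m\gamma_t,\qquad\Gamma:=\Gamma_1,\qquad\Xi:=\gamma_1+\sum_{k=1}^{m-1}\frac{\gamma_k\gamma_{k+1}}{\Gamma_{k+1}}.$$

**Theorem 5.1.** If $L\Xi\le1/56$, then
$$\mathbb EF(x_m)\le\tfrac12F(w)+\tfrac12P_\Gamma(w). \tag{7}$$
Consequently, rule (L) satisfies, for $k\ge1$,
$$\mathbb EF(w_k)-F_*\le\frac{4\|w_0-x_*\|^2}{\Gamma k}+\frac{8(F(w_0)-F_*)}k .$$
If $f$ is $\mu$-strongly convex, it reaches accuracy $\varepsilon$ in $\big(2+\frac2{\mu\Gamma}\big)\log\frac1\varepsilon$ epochs.

The proof measures the noise from the proximal point of $w$ instead of from $x_*$. The noise is then proportional to $F(w)-P_\Gamma(w)$, the progress available within one epoch, which is why short epochs cause no difficulty.

**Corollary 5.2 (Cooldown).** Let $\gamma_t=\gamma\min\{1,(m+1-t)/M\}$ with an integer cooldown length $1\le M\le m$. Then $\Gamma\ge\gamma m/2$, and Theorem 5.1 applies whenever
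$$\gamma\le\frac1{56L\,(4+\log(m/M))}.$$

The case $M=1$ is the constant step size. Table 1 collects the resulting complexities.

| Snapshot | Step size | Gradients for $m=n$, divided by $\log\frac1\varepsilon$ |
|---|---|---|
| (A), (R), (G) | $\gamma=\theta/L$, $0<\theta<1$ | $O\big(n/(1-\theta)+\kappa/\theta\big)$ |
| (L), constant step | $\gamma\asymp1/(L\log n)$ | $O(n+\kappa\log n)$ |
| (L), cooldown $M=\lceil cn\rceil$ | $\gamma\asymp1/(L\log(e/c))$ | $O(n+\kappa\log(e/c))$ |

*Table 1: Complexities for $n\ge2$ and $c\in(0,1]$. No parameter depends on $\mu$.*

## 6 Analysis with a Minibatch

The upper bounds use only that the sampled gradient is unbiased and satisfies (1) in expectation. Suppose $f_i$ is $L_i$-smooth and $f$ is $L_f$-smooth, with $L_f\le\bar L:=\frac1n\sum_iL_i$. Draw $b$ independent indices with probabilities $p_i=L_i/(n\bar L)$, and replace $f_{i_t}$ by the average $\hat f$ of the functions $f_i/(np_i)$. Then
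$$\begin{aligned}\mathbb E\|\nabla\hat f(x)-\nabla\hat f(y)\|^2&=\frac1b\sum_i\frac{\|\nabla f_i(x)-\nabla f_i(y)\|^2}{n^2p_i}+\Big(1-\frac1b\Big)\|\nabla f(x)-\nabla f(y)\|^2\\&\le2L_bD_f(x,y),\end{aligned}$$
where $L_b:=\bar L/b+(1-1/b)L_f$. Sections 3 and 5 therefore hold with $L_b$ in place of $L$.

For $b\le n$, take $\gamma=1/(2L_b)$ and $m=\lceil n/b\rceil$. Rules (A), (R) and (G) then need $O\big((n+(\bar L+bL_f)/\mu)\log\frac1\varepsilon\big)$ gradients. The order of this bound is unaffected by $b$ up to $b\asymp(n\mu+\bar L)/L_f$. Sebbouh et al. (2019) found a trade-off of this form for their modified methods.

## 7 Limitations

We do not determine the threshold for rule (L) with a constant step size. For long epochs it lies between order $1/(L\log m)$ and $(1+o(1))/L$, and we do not know whether the logarithm is necessary. The constant $56$ is not optimized.

The threshold $1/L$ is uniform over epoch lengths, and a particular $m$ may allow more. For example, $m=1$ is the proximal gradient method. Divergence is proved in expectation, and for (A) and (R) with high probability over any fixed number of epochs. We do not prove almost sure divergence. The example of Theorem 4.2 has $n$ much larger than $m$.

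Finally, the loopless method of Kovalev et al. (2020) stores the iterate from before the current step. It differs in this respect from rule (G) and is not covered.

## 8 Conclusion

With averaged, random or geometrically timed snapshots, $1/L$ is the largest step size at which SVRG converges for all strongly convex problems and epoch lengths. Any fixed fraction of it gives the $O((n+\kappa)\log\frac1\varepsilon)$ complexity with $m=n$. The last-iterate version attains that complexity up to one logarithm, and a cooldown removes the logarithm. Whether a constant step size can also remove it remains open.

## Appendix A: Proofs

Within an epoch the snapshot $w$ is fixed, and $\mathbb E_t$ denotes expectation given $i_0,\dots,i_{t-1}$. We write
$$S(x):=\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(w)\|^2,\qquad S_t:=\mathbb ES(x_t),\qquad\bar F_t:=\mathbb EF(x_t).$$
Thus $\mathbb E_t\|\delta_t\|^2=S(x_t)$ and $S_0=0$. Each $x_t$ takes finitely many values in $\operatorname{dom}h$, so these expectations are finite.

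### A.1 Progress of One Epoch (Theorem 3.1)

Split $F=\varphi+\psi$, with
$$\varphi(x):=D_f(x,w),\qquad\psi(x):=f(w)+\langle\nabla f(w),x-w\rangle+h(x).$$
Then $\mathbb E_t\delta_t=\nabla\varphi(x_t)$. Set $\zeta_{t+1}:=x_t-\gamma\delta_t$, so that $\zeta_1=w$ and $x_t=\operatorname{prox}_{\gamma\psi}(\zeta_t)$ for $t\ge1$. Hence
$$s_t:=\frac{\zeta_t-x_t}\gamma\in\partial\psi(x_t),\qquad g_t:=\nabla\varphi(x_t)+s_t\in\partial F(x_t).$$

**An identity.** For any fixed $u$ and $t\ge1$,
$$\begin{aligned}\|\zeta_t-u\|^2&=\|x_t-u\|^2+2\gamma\langle s_t,x_t-u\rangle+\gamma^2\|s_t\|^2,\\ \mathbb E_t\|\zeta_{t+1}-u\|^2&=\|x_t-u\|^2-2\gamma\langle\nabla\varphi(x_t),x_t-u\rangle+\gamma^2S(x_t).\end{aligned}$$
Subtracting and using $\gamma=\theta/L$,
$$\frac{\|\zeta_t-u\|^2-\mathbb E_t\|\zeta_{t+1}-u\|^2}{2\gamma}=\langle g_t,x_t-u\rangle+\theta\,\frac{\|s_t\|^2-S(x_t)}{2L}. \tag{8}$$

**Comparison with the snapshot.** By (1),
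$$\langle\nabla\varphi(x_t),x_t-w\rangle=\varphi(x_t)+D_f(w,x_t)\ge\varphi(x_t)+\frac{S(x_t)}{2L}. \tag{9}$$
For every $y$, the subgradient inequality and completing the square give
$$\psi(y)+\frac L2\|y-w\|^2\ge\psi(x_t)+\langle s_t,w-x_t\rangle-\frac{\|s_t\|^2}{2L}.$$
The minimum of the left side is $Q(w)$. Combining this with (9),
$$\langle g_t,x_t-w\rangle+\frac{\|s_t\|^2-S(x_t)}{2L}\ge F(x_t)-Q(w). \tag{10}$$

**Choice of $u$.** Fix $z\in\operatorname{dom}h$ and take $u=\theta w+(1-\theta)z$. The right side of (8) equals $\theta$ times the left side of (10), plus $(1-\theta)\langle g_t,x_t-z\rangle$. This last inner product is at least $F(x_t)-F(z)$. With $a_t:=\mathbb E\|\zeta_t-u\|^2/(2\gamma)$, we obtain
$$\bar F_t\le\theta Q(w)+(1-\theta)F(z)+a_t-a_{t+1}. \tag{11}$$

**Summation.** Let $\pi_t=\frac1m\mathbf 1_{t\le m}$ for (A) and (R), and $\pi_t=\frac1m(1-\frac1m)^{t-1}$ for (G). In each case $\mathbb EF(w^+)\le\sum_{t\ge1}\pi_t\bar F_t$, by convexity for (A).

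The weights are nonincreasing and $a_t\ge0$. So every partial sum of $\sum_t\pi_t(a_t-a_{t+1})$ is at most
$$\pi_1a_1=\frac{(1-\theta)^2\|w-z\|^2}{2\gamma m}.$$
Multiplying (11) by $\pi_t$ and summing gives
$$\mathbb EF(w^+)\le\theta Q(w)+(1-\theta)\Big(F(z)+\frac{(1-\theta)\|w-z\|^2}{2\gamma m}\Big).$$
Minimizing over $z$ proves (4). ∎

### A.2 Rates (Corollary 3.2)

The following lemma adapts a standard argument for proximal methods (Nesterov, 2013).

**Lemma A.1.** Let $\lambda>0$.

1. If $F$ is $\mu$-strongly convex, then $P_\lambda(w)-F_*\le(F(w)-F_*)/(1+\lambda\mu)$.
2. Suppose that, for some $c>0$ and every $w\in\operatorname{dom}h$,
$$\begin{aligned}\mathbb EF(w^+)&\le F(w)-c\,(F(w)-P_\lambda(w)),\\ \mathbb E\|w^+-x_*\|^2&\le\|w-x_*\|^2+2\lambda\,(F(w)-\mathbb EF(w^+)).\end{aligned} \tag{12}$$
Then $\mathbb EF(w_k)-F_*\le2R^2/(c\lambda k)$, where $R^2:=\|w_0-x_*\|^2+2\lambda(F(w_0)-F_*)$.

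*Proof.* Take $z=(1-\alpha)w+\alpha x_*$ with $\alpha\in[0,1]$ in the definition of $P_\lambda$. With $\mu=0$ in the merely convex case,
$$P_\lambda(w)-F_*\le(1-\alpha)(F(w)-F_*)+\frac\alpha2\Big(\frac\alpha\lambda-\mu(1-\alpha)\Big)\|w-x_*\|^2.$$
The choice $\alpha=\lambda\mu/(1+\lambda\mu)$ proves item 1.

For item 2, let $\epsilon_k:=\mathbb EF(w_k)-F_*$. This sequence is nonincreasing, and we may assume it is positive. Telescoping the second line of (12) gives $\mathbb E\|w_k-x_*\|^2\le R^2$. The choice $\alpha=\lambda\epsilon_k/R^2\le1/2$ then yields
$$\epsilon_{k+1}\le\epsilon_k-\frac{c\lambda}{2R^2}\,\epsilon_k^2 .$$
Hence $1/\epsilon_{k+1}\ge1/\epsilon_k+c\lambda/(2R^2)$, and summing proves the claim. ∎

**Strongly convex case.** Strong convexity of $f$ gives $\psi(y)\le F(y)-\frac\mu2\|y-w\|^2$, so $Q(w)\le P_{1/(L-\mu)}(w)$. Item 1 of Lemma A.1, which is trivial for $\lambda=\infty$, gives
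$$Q(w)-F_*\le(1-\mu/L)(F(w)-F_*).$$
Applying item 1 also to $P_\lambda$ in (4) gives the factor (5). Finally,
$$1-\rho=\gamma\mu+\frac{(1-\theta)\gamma\mu m}{1-\theta+\gamma\mu m},$$
which proves $\rho<1$ and (6).

**Convex case.** The first line of (12) holds with $c=1-\theta$ by (4). For the second line, take $u=w$ in (8). By (9) and $\langle s_t,x_t-w\rangle\ge\psi(x_t)-F(w)$, the right side of (8) is at least
$$F(x_t)-F(w)+\frac{1-\theta}{2L}S(x_t).$$
Summing as in A.1, now with $a_1=0$, gives
$$\sum_{t\ge1}\pi_tS_t\le\frac{2L}{1-\theta}\big(F(w)-\mathbb EF(w^+)\big).$$

The maps $\operatorname{prox}_{\gamma h}$ and $I-\gamma\nabla f$ are nonexpansive, and $x_*$ is a fixed point of their composition. The conditional variance of $\delta_t$ is at most $S(x_t)$. Therefore
$$\mathbb E\|x_{t+1}-x_*\|^2\le\mathbb E\|x_t-x_*\|^2+\gamma^2S_t.$$
Both choices of weights satisfy $\sum_{j>t}\pi_j\le m\pi_t$, so
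$$\begin{aligned}\mathbb E\|w^+-x_*\|^2&\le\|w-x_*\|^2+\gamma^2m\sum_{t\ge1}\pi_tS_t\\&\le\|w-x_*\|^2+2\theta\lambda\big(F(w)-\mathbb EF(w^+)\big).\end{aligned}$$
Since $\theta\le1$, item 2 of Lemma A.1 applies and gives the stated bound. ∎

### A.3 One-Hot Features (Theorem 4.1)

Let $q:=1/d$. The $j$-th coordinate of $x_t$ is the $j$-th coordinate of $w$ multiplied by $X_t$, where
$$X_0=1,\qquad X_{t+1}=X_t-\theta\big(B_t(X_t-1)+q\big).$$
Here $B_t=\mathbf 1_{j(i_t)=j}$ are independent Bernoulli variables of mean $q$.

Given $X_t$, the next value has mean $(1-\theta q)X_t$ and variance $\theta^2q(1-q)(X_t-1)^2$. Hence $\mathbb EX_t=(1-\theta q)^t$, and $\nu_t:=\mathbb EX_t^2$ satisfies
$$\nu_{t+1}=\big(1-\theta q(2-\theta)\big)\nu_t+\theta^2q(1-q)\big(1-2(1-\theta q)^t\big).$$
Both $1-\theta q$ and $1-\theta q(2-\theta)$ lie in $(0,1)$. Therefore
$$\nu_t\longrightarrow\frac{\theta(1-q)}{2-\theta}=\frac{\gamma(L-\mu)}{2-\gamma L}.$$

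Summing over coordinates gives $\mathbb EF(w^+)=\rho_mF(w)$, with $\rho_m:=\mathbb E\nu_\tau$. The sequence $(\nu_t)$ is bounded and $\tau\to\infty$ in probability as $m\to\infty$, so $\rho_m$ has the same limit as $\nu_t$.

For the lower bound, $\nu_t\ge(\mathbb EX_t)^2=(1-\gamma\mu)^{2t}\ge1-2\gamma\mu t$, and $\mathbb E\tau\le m$. ∎

### A.4 Averaged Snapshots (Theorem 4.2)

Multiplying all $f_i$ by a positive constant and dividing the step size by it leaves the iterates unchanged. It therefore suffices to give an example with a step size $\gamma$ and a smoothness constant $L'$ of our choice such that $\gamma L'\le\theta$, where $\theta>1$ is prescribed.

**Constants.** Fix $\gamma\in(1/2,1)$ with $2\gamma<\theta$. Choose $\beta\in(0,1)$ small enough that
$$\gamma(2+4\beta)<\min\{\theta,2\},\qquad a:=\sqrt{\frac{\gamma}{2+2\beta-\gamma\beta^2}}>\frac12.$$
Note that $a<1$. Set
$$L':=2+4\beta,\qquad Y:=\frac a{1-a}>1,\qquad R:=(1+\beta)Y,\qquad B:=\sqrt{R^2+Y^2}.$$
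Fix $\varrho\in(1,Y)$ and $C_0:=\max\{1,(2B+1)/(\varrho-1)\}$. We take $n\ge16C_0^2/\beta^2$. Below, $O(\cdot)$ hides factors that depend only on these constants, and $O_m(\cdot)$ may also depend on $m$.

**The problem.** Write $x=(u;y)\in\mathbb R^n\times\mathbb R^2$. Let $u_+$ and $u_-$ be the positive and negative parts of $u$, and define the closed convex cone
$$K:=\{(u;y):\|u_+\|\le y_1,\ \|u_-\|\le y_2\}.$$
Set
$$q_i(x):=\tfrac12(\beta y_1-u_i)^2+\tfrac12(\beta y_2+u_i)^2,\qquad f_i(x):=q_i(x)+\beta\operatorname{dist}(x,K)^2+\frac{\|x\|^2}{2n}.$$
The three terms of $f_i$ are convex, with smoothness constants $2+\beta^2$, $2\beta$ and $1/n\le\beta$. So $f_i$ is $L'$-smooth, and $f$ is strongly convex with minimum $f(0)=0$. From $(s-t)^2\ge s^2/2-t^2$ we get
$$2q_i(x)\ge\tfrac12\beta^2\|y\|^2-2u_i^2. \tag{13}$$

Let $J(x):=y_2-y_1$ and $\mathcal G:=\{x\ne0:\|x\|\le C_0|J(x)|\}$. We will show that, for $m$ large and then $n$ large, every $w\in\mathcal G$ satisfies
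$$\mathbb P\big(w^+\in\mathcal G\ \text{ and }\ |J(w^+)|\ge\varrho|J(w)|\big)\ge1-\eta. \tag{14}$$

Each $f_i$ is positively homogeneous of degree two. It is also invariant under the isometry $(u;y_1,y_2)\mapsto(-u;y_2,y_1)$, which changes the sign of $J$. We may thus assume $J(w)=1$ and $\|w\|\le C_0$. Let $\omega\in\mathbb R^n$ be the $u$-component of $w$.

**Step 1: an almost stationary trajectory.** One SVRG step with index $i$ is the map
$$T_i(x):=x-\gamma\big(\nabla f_i(x)-\nabla f_i(w)+\nabla f(w)\big).$$
We have
$$\nabla q_i(x)=\big((2u_i+\beta J(x))e_i;\ \beta(\beta y_1-u_i),\ \beta(\beta y_2+u_i)\big).$$
The other terms of $f_i$ do not depend on $i$, so
$$\nabla f_i(w)-\nabla f(w)=(\beta e_i;0,0)+O(|\omega_i|+n^{-1/2}).$$

For a unit vector $v\in\mathbb R^n$ with nonnegative entries, put $\hat x(v):=(Rv;Y,0)$. The cone $K$ lies in the half-space $\{\langle v,u\rangle\le y_1\}$. The projection of $\hat x(v)$ onto this half-space is $\frac{R+Y}2(v;1,0)$. This point belongs to $K$, so it is also the projection onto $K$.

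The gradient of $\beta\operatorname{dist}(\cdot,K)^2$ at $\hat x(v)$ is therefore $\beta^2Y(v;-1,0)$. Its $y$-component cancels the leading part of that of $\nabla q_i$, and
$$T_i(\hat x(v))=(u';Y,0)+O(v_i+|\omega_i|+n^{-1/2}),\qquad u':=(R-\gamma\beta^2Y)v+\gamma\beta(Y+1)e_i.$$
The vector $u'$ has nonnegative entries. Since $Y/(Y+1)=a$,
$$\|u'\|^2=R^2-\gamma\beta^2Y^2(2+2\beta-\gamma\beta^2)+\gamma^2\beta^2(Y+1)^2+O(v_i)=R^2+O(v_i).$$
With $v':=u'/\|u'\|$, it follows that
$$\|T_i(\hat x(v))-\hat x(v')\|=O(v_i+|\omega_i|+n^{-1/2}). \tag{15}$$

Start from $v=e_1$ and apply the update $v\mapsto v'$ with the indices $i_0,i_1,\dots$ used by SVRG. This defines points $\hat x_t$ of norm $B$ whose $y$-component is $(Y,0)$. Let $r_t:=\|T_{i_t}(\hat x_t)-\hat x_{t+1}\|$. By (15), $r_t=O(1)$. Averaging (15) over $i$ and using Cauchy–Schwarz gives $\mathbb E_tr_t=O(n^{-1/2})$.

**Step 2: SVRG follows this trajectory.** Cocoercivity of $\nabla f_i$, and convexity of $f_i-q_i$, give
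$$\begin{aligned}\|T_i(x)-T_i(x')\|^2&\le\|x-x'\|^2-\gamma(2-\gamma L')\langle\nabla f_i(x)-\nabla f_i(x'),x-x'\rangle\\&\le\|x-x'\|^2-2\gamma(2-\gamma L')\,q_i(x-x').\end{aligned} \tag{16}$$
In particular, $T_i$ is nonexpansive. So $d_t:=x_t-\hat x_t$ satisfies
$$\|d_t\|\le C_0+B+\sum_{j<t}r_j, \tag{17}$$
which is $O_m(1)$ for $t\le m+1$.

Write $y(x)$ for the $y$-component of $x$, and let $c:=\gamma(2-\gamma L')\beta^2/2>0$. The squared $i_t$-th entry of the $u$-component of $d_t$ has conditional mean at most $\|d_t\|^2/n$. Hence (13) and (16) give, for $t\le m$,
$$\mathbb E\|d_{t+1}\|^2\le\mathbb E\|d_t\|^2-c\,\mathbb E\|y(x_t)-(Y,0)\|^2+O_m(n^{-1/2}).$$
Sum over $t=0,\dots,m$. For rule (R), and by convexity for rule (A),
$$\mathbb E\|y(w^+)-(Y,0)\|^2\le\frac{(C_0+B)^2}{cm}+O_m(n^{-1/2}).$$

By Markov's inequality, for $m$ large and then $n$ large, the inequalities
$$\|y(w^+)-(Y,0)\|\le\frac{Y-\varrho}{\sqrt2},\qquad\sum_{t<m}r_t\le1$$
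both hold with probability at least $1-\eta$, uniformly in $w$. The first gives $|J(w^+)|\ge\varrho$. The second, with (17), gives
$$\|w^+\|\le C_0+2B+1\le\varrho C_0\le C_0|J(w^+)|.$$
This proves (14).

**Step 3: iteration over epochs.** Take $w_0=(0;0,1)\in\mathcal G\cap K$, for which $0<F(w_0)\le\beta^2$. By (14), with probability at least $(1-\eta)^k$ we have $w_k\in\mathcal G$ and $|J(w_k)|\ge\varrho^k$.

For $x\in\mathcal G$, averaging (13) and using $\|y\|^2\ge J(x)^2/2$ gives
$$F(x)\ge\Big(\frac{\beta^2}8-\frac{C_0^2}n\Big)J(x)^2\ge\frac{\beta^2}{16}J(x)^2.$$
The theorem follows. ∎

### A.5 Last Iterate (Theorem 5.1)

Note first that $\gamma_t\le\Xi\le1/(2L)$.

**One step.** Let $u\in\operatorname{dom}h$ be determined by $i_0,\dots,i_{t-2}$. Set $v:=\delta_{t-1}+\nabla f(w)$ and $g:=\nabla f(x_{t-1})$. Optimality of the proximal step gives
$$\gamma_t\big(\langle v,x_t-u\rangle+h(x_t)-h(u)\big)\le\tfrac12\|x_{t-1}-u\|^2-\tfrac12\|x_t-u\|^2-\tfrac12\|x_t-x_{t-1}\|^2.$$
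Smoothness and convexity give
$$f(x_t)-f(u)\le\langle g,x_t-u\rangle+\tfrac L2\|x_t-x_{t-1}\|^2.$$

Add $\gamma_t$ times the second inequality to the first. The term $\langle g-v,x_{t-1}-u\rangle$ has mean zero, and
$$\gamma_t\langle g-v,x_t-x_{t-1}\rangle-\tfrac14\|x_t-x_{t-1}\|^2\le\gamma_t^2\|g-v\|^2.$$
Since $\mathbb E\|g-v\|^2\le S_{t-1}$, we obtain
$$\gamma_t\,\mathbb E[F(x_t)-F(u)]\le\tfrac12\mathbb E\|x_{t-1}-u\|^2-\tfrac12\mathbb E\|x_t-u\|^2+\gamma_t^2S_{t-1}. \tag{18}$$

**Notation.** Let $z:=\operatorname{prox}_{\Gamma F}(w)$ and $G:=(w-z)/\Gamma\in\partial F(z)$. Put
$$r:=\frac{\|w-z\|^2}{2\Gamma}=\frac\Gamma2\|G\|^2,\qquad\Delta:=F(w)-P_\Gamma(w)=F(w)-F(z)-r.$$
Define the suffix averages and the noise level by
$$A_k:=\frac1{\Gamma_k}\sum_{t=k}^m\gamma_t\bar F_t,\qquad S_*:=\max_{1\le k\le m}\frac1{\Gamma_k}\sum_{t=k}^m\gamma_tS_t,\qquad N:=\Xi S_*.$$

**Suffix averages.** Since $S_0=0$ and the steps are nonincreasing, $\sum_{t=1}^m\gamma_t^2S_{t-1}\le\gamma_1\Gamma S_*$. Summing (18) with $u=z$ gives, for $1\le T\le m$,
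$$\sum_{t=1}^T\gamma_t(\bar F_t-F(z))+\tfrac12\mathbb E\|x_T-z\|^2\le\Gamma(r+\gamma_1S_*). \tag{19}$$
In particular, $A_1\le P_\Gamma(w)+\gamma_1S_*$.

For $1\le k<m$, summing (18) over $t>k$ with $u=x_k$ gives
$$\Gamma_{k+1}(A_{k+1}-\bar F_k)\le\sum_{t=k+1}^m\gamma_t^2S_{t-1}\le\gamma_{k+1}\Gamma_kS_*.$$
Therefore
$$A_{k+1}-A_k=\frac{\gamma_k}{\Gamma_k}(A_{k+1}-\bar F_k)\le\frac{\gamma_k\gamma_{k+1}}{\Gamma_{k+1}}S_*.$$
By the definition of $\Xi$, we conclude that
$$A_k\le P_\Gamma(w)+N\qquad\text{for }1\le k\le m. \tag{20}$$
As $A_m=\mathbb EF(x_m)$, inequality (7) will follow from $N\le\Delta/2$.

**Distance to $z$.** Let $D^2:=\max_{1\le t\le m}\mathbb E\|x_t-z\|^2$ and $V:=\|G\|D$. Since $G\in\partial F(z)$, we have $\bar F_t-F(z)\ge-V$. Then (19) gives $D^2/(2\Gamma)\le r+N+V$. By Young's inequality,
$$V\le\Gamma\|G\|^2+\frac{D^2}{4\Gamma}\le2r+\frac{r+N+V}2,$$
so $V\le5r+N$.

**Noise.** Let $\Phi(x):=F(x)-F(z)-\langle G,x-z\rangle$. Because $G-\nabla f(z)\in\partial h(z)$, we have $\Phi(x)\ge D_f(x,z)\ge0$. In particular $\Phi(w)=\Delta-r\ge0$, so $r\le\Delta$.

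Inserting $\nabla f_i(z)$ in the definition of $S$ and applying (1) twice gives
$$S(x)\le4L\big(\Phi(x)+\Phi(w)\big).$$
By (20), each weighted suffix average of $\mathbb E\Phi(x_t)$ is at most $A_k-F(z)+V\le r+N+V$. Hence
$$S_*\le4L(\Delta+N+V)\le L(24\Delta+8N).$$
Multiplying by $\Xi\le1/(56L)$ gives $56N\le24\Delta+8N$, that is, $N\le\Delta/2$. This proves (7).

**Rates.** Summing (18) with $u=x_*$ gives
$$\mathbb E\|x_m-x_*\|^2\le\|w-x_*\|^2+2\Gamma N.$$
By (7), $N\le\Delta/2\le F(w)-\mathbb EF(x_m)$. So (12) holds with $c=1/2$ and $\lambda=\Gamma$, and item 2 of Lemma A.1 gives the convex rate.

Under strong convexity, item 1 gives the per-epoch factor $1-\frac{\mu\Gamma}{2(1+\mu\Gamma)}$, which yields the stated number of epochs. ∎

### A.6 Cooldown (Corollary 5.2)

Since $\gamma_t\ge\gamma(m+1-t)/m$, we have $\Gamma\ge\gamma m/2$.

Index the sum in $\Xi$ by $j=m-k$. For $j<M$, we have $\Gamma_{k+1}=\gamma j(j+1)/(2M)$, so the corresponding term equals $2\gamma/M$. For $j\ge M$, the term equals $\gamma/(j-\frac{M-1}2)$.

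The terms with $j\le M$ thus sum to at most $2\gamma$. The others sum to at most
$$\gamma\int_M^m\frac{ds}{s-(M-1)/2}\le\gamma\log\frac{2m}M.$$
Hence $\Xi\le\gamma\big(3+\log(2m/M)\big)\le\gamma\big(4+\log(m/M)\big)$. ∎
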